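# A Short Proof for Regularized Online DR-Submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Online allocation systems often have to collect rewards with diminishing returns, keep their average decision fair, and respect a budget. Zuo, Wang and Tang proved that, with a concave regularizer and a budget $\rho T$, a primal-dual algorithm earns a $\rho$ fraction of the $(1-1/e,1)$-approximate optimum, up to an additive $O(\sqrt T)$. The setting has monotone DR-submodular rewards, convex costs in $[0,1]$, a void action, and a normalized per-round objective. We give a short proof of this theorem for the same algorithm, with explicit constants. It compares the iterates with a single point that is affordable in every round. The same comparison shows that the guarantee can be attained with no dual variable and no stopping rule: gradient ascent on a shrunken action set improves the factor on the DR-submodular reward from $\rho(1-1/e)$ to $1-e^{-\rho}$.

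## 1 INTRODUCTION

In applications such as online advertising, a decision maker commits resources before learning what they will earn or cost. DR-submodular functions model the diminishing returns of such commitments, and a concave function of the average action can reward a balanced allocation. Zuo et al. [2023] combined these features with a hard budget. Their Theorem 1, the regret bound for concave regularizers, is the subject of this paper. We do not treat their separate result on DR-submodular regularizers with i.i.d. inputs.

The original proof bounds the primal and dual regrets and combines them into a supremum of Lagrangian values. It compares this supremum with an unconstrained optimum over the rounds before stopping, in two cases according to whether the reward of that optimum exceeds its priced cost. It then passes from the truncated optimum to the full horizon.

We instead move the benchmark action toward the void action until only a $\rho$ fraction of it remains. The resulting point costs at most $\rho$ in every round, so it is a good comparator at every price. This has two consequences.

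- **A short proof of the theorem.** We use one inequality for the rounds that are played and one for the rounds lost to stopping. Their sum bounds the regret by two linear regrets and a constant (Theorem 1). The Lagrangian supremum, its case analysis and the truncated optima are no longer needed.
- **A route with no duality.** If the learner shrinks its own actions in the same way, it can never exceed the budget. Under the same assumptions, a single gradient ascent then gives a stronger guarantee without observing the costs (Theorem 2).

Both results rest on two elementary lemmas, which we prove in full.

### 1.1 RELATED WORK

**Online learning with knapsacks.** The proof of Zuo et al. [2023] follows the primal-dual analysis of Castiglioni et al. [2022], which builds on Immorlica et al. [2019]. Regularizers of the average consumption were studied by Balseiro et al. [2021]. From this line of work we keep the device of comparing the prices with zero or with the largest price, depending on whether the budget ran out.

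Scaling down the benchmark is also a known idea, used for instance by Fikioris and Tardos [2023]. The closest argument to ours is that of Bernasconi et al. [2024], who compare with a random mixture of the optimal action and the void action. These analyses assume a primal learner with no regret against mixtures, whereas gradient ascent on DR-submodular rewards has only approximate regret. We replace the mixture by a deterministic point and carry the scaling inside the gradient inequality. Sarkar et al. [2025] give a primal-only method for approximately convex problems, but it may overspend the budget.

**DR-submodular maximization.** Concavity along nonnegative directions was exploited by Bian et al. [2017]. The non-oblivious gradient used below is due to Zhang et al. [2022], and a related surrogate appears in Mitra et al. [2021]. Our Lemma 1 adapts the inequality and argument of Zhang et al. to a scaled comparator. The weights $e^{\kappa(z-1)}$ are the ones they use for weakly DR-submodular functions. The factor $1-e^{-\rho}$ is familiar from continuous greedy stopped at time $\rho$ [Feldman et al., 2011]. Lemma 2 is the bound of Zinkevich [2003].

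## 2 PRELIMINARIES

Vector inequalities and the maximum $x\vee y$ are taken coordinatewise. Norms are Euclidean, and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. We write $\alpha=1-1/e$.

### 2.1 DR-SUBMODULAR FUNCTIONS

Let $\mathcal X=\prod_{i=1}^n[0,a_i]$. A differentiable function $f:\mathcal X\to\mathbb R_+$ is *monotone DR-submodular* if $\nabla f(x)\ge\nabla f(x')\ge0$ whenever $x\le x'$. The mean value theorem then gives

$$
f(x')-f(x)\le\langle\nabla f(x),x'-x\rangle\qquad\text{for } x\le x'. \tag{1}
$$

For $\kappa>0$, the *non-oblivious gradient* of $f$ is

$$
\nabla F^{\kappa}(x)=\int_0^1e^{\kappa(z-1)}\nabla f(zx)\,dz .
$$

The integral exists because each coordinate of $\nabla f(zx)$ is monotone in $z$. Zuo et al. [2023] use $\kappa=1$.

**Lemma 1.** *Let $f:\mathcal X\to\mathbb R_+$ be monotone DR-submodular, and let $0<\rho\le\kappa$. For all $x,y,u\in\mathcal X$ with $u\ge\rho y$,*

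$$
\langle\nabla F^\kappa(x),u-x\rangle\ \ge\ \rho\,\frac{1-e^{-\kappa}}{\kappa}\,f(y)-f(x).
$$

The proof is in Appendix A.

### 2.2 ONLINE GRADIENT ASCENT

**Lemma 2.** *Let $\mathcal K$ be a compact convex set of diameter at most $D$, and let $\eta_1\ge\dots\ge\eta_T>0$. Suppose that $x_1\in\mathcal K$ and $x_{t+1}=\Pi_{\mathcal K}(x_t+\eta_tg_t)$ for $t\le\tau$, where $\tau\le T$ and $\|g_t\|\le G$. Then for every $u\in\mathcal K$,*

$$
\sum_{t=1}^{\tau}\langle g_t,u-x_t\rangle\ \le\ R_\eta(D,G):=\frac{D^2}{2\eta_T}+\frac{G^2}{2}\sum_{t=1}^T\eta_t .
$$

The proof is in Appendix B. The statement is deterministic, so $\tau$ and $u$ may be chosen in hindsight. Step sizes of order $1/\sqrt t$ or $1/\sqrt T$ give $R_\eta=O(\sqrt T)$. In particular, $\eta_t=D/(G\sqrt t)$ gives $R_\eta(D,G)\le\frac32DG\sqrt T$.

## 3 PROBLEM STATEMENT

The action set $\mathcal P\subseteq\mathcal X$ is compact and convex, with diameter $D$. There are $T$ rounds and a budget $B=\rho T$, where $0<\rho\le1$. In round $t$ the learner plays $x_t\in\mathcal P$. It then observes a reward function $f_t$ and a cost function $c_t$, which may be chosen adversarially. The goal is to maximize

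$$
\sum_{t=1}^Tf_t(x_t)+T\,r\Big(\frac1T\sum_{t=1}^Tx_t\Big)
\qquad\text{subject to}\qquad\sum_{t=1}^Tc_t(x_t)\le B. \tag{2}
$$

We state the hypotheses and Algorithm 1 in the form in which they enter the proof of Zuo et al. [2023, Supplementary Material, Appendix B]. We leave the initial points and step sizes general.

**Assumption 1.** Each $f_t:\mathcal X\to\mathbb R_+$ is monotone DR-submodular, each $c_t:\mathcal P\to[0,1]$ is convex, and $r:\mathcal P\to\mathbb R$ is concave. Their gradients have norm at most $L$. If $r$ or $c_t$ is not differentiable, $\nabla r$ denotes a supergradient and $\nabla c_t$ a subgradient.

**Assumption 2.** There is a void action $o\in\mathcal P$, typically the origin, with $r(o)\ge0$ and $c_t(o)=0$ for all $t$.

An algorithm may stop after $\tau\le T$ rounds and play $o$ from then on. Define

$$
\mathrm{REW}=\sum_{t=1}^{\tau}\big(f_t(x_t)+r(x_t)\big),
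\qquad
\mathrm{APO}^*=\sup_{y\in\mathcal P}\sum_{t=1}^T\big(\alpha f_t(y)+r(y)\big).
$$

By Jensen's inequality and $f_t(o),r(o)\ge0$, the objective in (2) is at least $\mathrm{REW}$. It therefore suffices to bound $\mathrm{REW}$ from below.

The benchmark of Zuo et al. [2023] is $(1-1/e,1)\mathrm{OPT}=\alpha\sum_tf_t(x^*)+Tr(x^*)$, where $x^*$ is a best fixed action within the budget. It is at most $\mathrm{APO}^*$, which ignores the budget.

## 4 ALGORITHMS AND REGRET BOUNDS

### 4.1 THE PRIMAL-DUAL ALGORITHM

> **Algorithm 1** [Zuo et al., 2023]
>
> **Input:** a price cap $\Lambda>0$, points $x_1\in\mathcal P$ and $\lambda_1\in[0,\Lambda]$, and positive nonincreasing step sizes $\eta_t,\theta_t$.
>
> For $t=1,\dots,T$:
>
> 1. If the remaining budget is less than $1$, stop.
> 2. Play $x_t$, observe $f_t$ and $c_t$, and pay $c_t(x_t)$.
> 3. Set $g_t=\nabla F_t^1(x_t)+\nabla r(x_t)-\lambda_t\nabla c_t(x_t)$ and $s_t=c_t(x_t)-\rho$.
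> 4. Set $x_{t+1}=\Pi_{\mathcal P}(x_t+\eta_tg_t)$ and $\lambda_{t+1}=\Pi_{[0,\Lambda]}(\lambda_t+\theta_ts_t)$.

Since costs are at most $1$, the stopping rule keeps the algorithm within the budget. We have $|s_t|\le1$. Let $G$ be any bound on $\|g_t\|$, for example $(2+\Lambda)L$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and that $\alpha f_t+r\le\Lambda$ on $\mathcal P$ for all $t$. Then Algorithm 1 satisfies*

$$
\rho\,\mathrm{APO}^*-\mathrm{REW}\ \le\ R_\eta(D,G)+R_\theta(\Lambda,1)+\Lambda .
$$

*In particular, with $\eta_t=D/(G\sqrt t)$ and $\theta_t=\Lambda/\sqrt t$,*

$$
\rho\,(1-1/e,1)\mathrm{OPT}-\mathrm{REW}\ \le\ \tfrac32(DG+\Lambda)\sqrt T+\Lambda=O(\sqrt T).
$$

The proof is in Appendix C. Theorem 1 of Zuo et al. [2023] is the case $\Lambda=1/\rho$. Their proof charges at most $1$ for each round after stopping, which is the normalization $\alpha f_t+r\le1$. Since $1\le1/\rho$, this implies our hypothesis.

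**Remark 1.** The bound on $\alpha f_t+r$ cannot simply be dropped. Take $\mathcal P=[0,1]$, $o=0$, $r(x)=\Lambda x$ and $x_1=1$, with $\rho<1$ and $\rho T$ an integer. Let $f_t=0$ and $c_t(x)=x$ for $t\le\rho T$, and let $f_t(x)=x$ and $c_t=0$ afterwards. In the first phase $g_t=\Lambda-\lambda_t\ge0$, so Algorithm 1 plays $1$ until it stops, with $\mathrm{REW}=\Lambda\rho T$. The fixed action $1$ is within the budget, and the regret against it is $\rho\alpha(1-\rho)T$.

### 4.2 REMOVING THE DUAL VARIABLE

The comparator in the proof of Theorem 1 lies in the set $\mathcal P_\rho=\rho\mathcal P+(1-\rho)o\subseteq\mathcal P$. The learner can also confine itself to this set.

> **Algorithm 2**
>
> Choose $x_1\in\mathcal P_\rho$ and let $\eta_t=\rho D/(2L\sqrt t)$. For $t=1,\dots,T$, play $x_t$, observe $f_t$, and set
> $$x_{t+1}=\Pi_{\mathcal P_\rho}\Big(x_t+\eta_t\big(\nabla F_t^{\rho}(x_t)+\nabla r(x_t)\big)\Big).$$

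**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 pays at most $\rho$ in each round, and for every $y\in\mathcal P$,*

$$
(1-e^{-\rho})\sum_{t=1}^Tf_t(y)+\rho\,T\,r(y)-\mathrm{REW}\ \le\ 3\rho DL\sqrt T .
$$

The proof is in Appendix D. By concavity, $1-e^{-\rho}\ge\rho\alpha$, with strict inequality for $0<\rho<1$. Hence Algorithm 2 also attains $\rho\,\mathrm{APO}^*-\mathrm{REW}\le O(\sqrt T)$, and it needs no normalization of the rewards. This compares worst-case guarantees only. When costs are low, Algorithm 1 can use budget that Algorithm 2 leaves unspent.

## 5 CONCLUSION

With convex costs in $[0,1]$ and a void action, a $\rho$ fraction of any action is affordable in every round. Using that point as the comparator reduces the theorem of Zuo et al. [2023] for concave regularizers to the regret bound for linear functions. Restricting the learner to such points removes the budget from the analysis and improves the approximation factor.

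## A PROOF OF LEMMA 1

*Proof.* Fix $z\in[0,1]$. We have $\nabla f(zx)\ge0$ and $u\ge\rho y\ge\rho\big((y\vee zx)-zx\big)$. Using (1), and then monotonicity and $f\ge0$, we get

$$
\langle\nabla f(zx),u\rangle\ \ge\ \rho\big(f(y\vee zx)-f(zx)\big)\ \ge\ \rho f(y)-\kappa f(zx).
$$

Subtract $\langle\nabla f(zx),x\rangle=\frac{d}{dz}f(zx)$ and multiply by $e^{\kappa(z-1)}$:

$$
e^{\kappa(z-1)}\langle\nabla f(zx),u-x\rangle\ \ge\ \rho\,e^{\kappa(z-1)}f(y)-\frac{d}{dz}\Big[e^{\kappa(z-1)}f(zx)\Big].
$$

Integrate over $[0,1]$ and discard the term $e^{-\kappa}f(0)\ge0$. ∎

## B PROOF OF LEMMA 2

*Proof.* Let $d_t=\|x_t-u\|^2\le D^2$. Projection onto $\mathcal K$ does not increase the distance to $u$, so

$$
d_{t+1}\le d_t-2\eta_t\langle g_t,u-x_t\rangle+\eta_t^2G^2 .
$$

Divide by $\eta_t$ and sum. With the convention $1/\eta_0=0$, this gives

$$
2\sum_{t=1}^\tau\langle g_t,u-x_t\rangle
\ \le\ \sum_{t=1}^\tau d_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)+G^2\sum_{t=1}^\tau\eta_t
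\ \le\ \frac{D^2}{\eta_T}+G^2\sum_{t=1}^T\eta_t. \qquad∎
$$

## C PROOF OF THEOREM 1

*Proof.* Let $\tau$ be the number of rounds played. Fix $y\in\mathcal P$, and put $b_t=\alpha f_t(y)+r(y)$ and $u=\rho y+(1-\rho)o\in\mathcal P$. Since $o\ge0$, $r$ is concave and $c_t\le1$ is convex, Assumption 2 gives

$$
u\ge\rho y,\qquad r(u)\ge\rho\,r(y),\qquad c_t(u)\le\rho. \tag{3}
$$

**Step 1: The rounds played.** For $t\le\tau$, apply Lemma 1 with $\kappa=1$, the tangent inequalities for $r$ and $c_t$, and (3):

$$
\begin{aligned}
\langle g_t,u-x_t\rangle
&\ge\rho\alpha f_t(y)-f_t(x_t)+r(u)-r(x_t)+\lambda_t\big(c_t(x_t)-c_t(u)\big)\\
&\ge\rho b_t-f_t(x_t)-r(x_t)+\lambda_ts_t .
\end{aligned}
\tag{4}
$$

**Step 2: The rounds lost.** Let $\mu=\Lambda\cdot\mathbf 1[\tau<T]$. Then

$$
\rho\sum_{t=\tau+1}^Tb_t\ \le\ \mu\rho(T-\tau)\ \le\ \mu\Big(1+\sum_{t=1}^\tau s_t\Big). \tag{5}
$$

Indeed, all three terms vanish if $\tau=T$. Otherwise we use $b_t\le\Lambda$ and the stopping condition $\sum_{t\le\tau}c_t(x_t)>\rho T-1$.

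**Step 3: Summation.** Summing (4) over $t\le\tau$ and combining with (5) gives

$$
\rho\sum_{t=1}^Tb_t-\mathrm{REW}\ \le\ \sum_{t=1}^\tau\langle g_t,u-x_t\rangle+\sum_{t=1}^\tau s_t(\mu-\lambda_t)+\mu .
$$

By Lemma 2, applied on $\mathcal P$ and on $[0,\Lambda]$, the right side is at most $R_\eta(D,G)+R_\theta(\Lambda,1)+\Lambda$. Taking the supremum over $y$ completes the proof. ∎

## D PROOF OF THEOREM 2

*Proof.* The inequalities (3) use only Assumptions 1 and 2. They show that every point of $\mathcal P_\rho$ costs at most $\rho$, so all $T$ rounds are played within the budget.

Fix $y\in\mathcal P$ and let $u=\rho y+(1-\rho)o\in\mathcal P_\rho$. Lemma 1 with $\kappa=\rho$, the concavity of $r$, and (3) give

$$
\big\langle\nabla F_t^\rho(x_t)+\nabla r(x_t),\,u-x_t\big\rangle\ \ge\ (1-e^{-\rho})f_t(y)+\rho\,r(y)-f_t(x_t)-r(x_t).
$$

The set $\mathcal P_\rho$ has diameter $\rho D$, and the ascent directions have norm at most $2L$. By Lemma 2, the left sides sum over $t\le T$ to at most $3\rho DL\sqrt T$. ∎
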